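# Distributed Mobility-Aware Caching in a Time Independent of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobility-aware caching in device-to-device (D2D) networks is usually designed by a central planner who knows the contact rate of every pair of users. We show that neither the planner nor the rates are needed in the model of Wang, Zhang, Song and Letaief. In this model, pairs meet according to independent Poisson processes, a contact carries a limited number of coded segments, and all users share a known file popularity. We give a protocol in which users communicate only when they meet. Its duration, counted in synchronized windows of one delivery deadline, is bounded independently of the number of users, the contact rates, the link capacities and the cache size.

Let $K$ be the smallest number of segments in a file, and let $\rho_K=1-K^Ke^{-K}/K!$, which is at least $1-1/e$ and tends to $1$. For files of equal size, the expected data offloading ratio is at least $\rho_K$ times the optimum, minus $\varepsilon$, after $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ windows, however large the library is. For an arbitrary library of $S$ segments, it is at least $(1-\varepsilon)\rho_K$ times the optimum after $O(\varepsilon^{-2}\log^2(\varepsilon^{-1}\log S))$ windows.

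We also prove three worst-case lower bounds. No protocol with a network-independent duration improves the ratio $\rho_K$. Coming within $\varepsilon$ of the optimum takes $\Omega(\varepsilon^{-2})$ windows. Reaching any constant fraction of it takes $\Omega(\log\log S/\log\log\log S)$ windows.

## I. Introduction

A mobile user who can wait for a file may collect it from the caches of the users it meets, instead of from the base station (BS). Wang *et al.* [1] formulated the resulting caching placement problem and showed, on real contact traces, that a placement adapted to the pairwise contact rates offloads considerably more traffic than popular or random caching.

Their solution is centralized. It takes the whole matrix of contact rates as input, and its running time bound is quartic in the number of users. They list distributed algorithms for large networks as an open direction. They also remark that crude rate estimates from a single day already work well. This raises a basic question: *for how long must the users observe their own contacts before they can place content almost as well as a fully informed planner?*

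One would expect this time to grow with the network. There are quadratically many unknown rates, a user may meet arbitrarily many others, and all of them change their decisions simultaneously. We prove that it does not grow with the network, and that it grows at most polynomially in the double logarithm of the library size.

### A. Related Works

The greedy algorithm of [1] has approximation ratio $1/2$, and the continuous greedy algorithm [4] gives $1-1/e$. Barman *et al.* [5] obtained the ratio $\rho_K$ for maximum multi-coverage by rounding a linear program, and we use their rounding inequality. Later studies of the contact model added contact durations [2] and delivery costs [3]. All these methods need the instance to be known at one place.

The closest distributed work is Psephos, by Ioannidis, Massoulié and Chaintreau [6]. Mobile users adapt their caching policies from votes gathered at contacts, and the policies converge to a social optimum. We take the idea of voting from that work. Reich and Chaintreau [7] studied replication from local information in opportunistic networks. Ioannidis and Yeh [8] reach $1-1/e$ in cache networks by distributed stochastic gradient ascent on a concave relaxation, with an error bound that grows with the network. Online gradient methods for bipartite and D2D caching [9], [10] tolerate adversarial requests, but their regret bounds grow with the degree and the cache size. Several of these works allow more general demands than we do. To our knowledge, none gives a convergence time that is uniform over all networks.

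For general packing and covering programs on a known static graph, distributed algorithms take a number of rounds that is logarithmic or polylogarithmic in the size or the degree of the instance [11], [13]. Kuhn, Moscibroda and Wattenhofer [11] proved that a dependence on the degree is unavoidable, already for matching (see also [12]). Our upper bound avoids this dependence even though the contact graph is random, unknown and of unbounded degree.

### B. Contributions

All results concern the model of [1], with a known common popularity and independent pairs.

- We give a protocol that reaches the ratio $\rho_K$, up to an error $\varepsilon$, within a number of windows that is independent of the network (Theorem 1). It allows arbitrary contact rates, link capacities and file sizes. For finely segmented files, $\rho_K$ is close to $1$, so the placement is nearly optimal.
- For an additive error and equal file sizes, the bounds on the duration and the message length depend on $\varepsilon$ alone. For a fixed relative error, the duration is $O((\log\log S)^2)$ (Corollary 1).
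- We prove that the ratio $\rho_K$ is optimal among protocols of network-independent duration (Theorem 2). For finely segmented files, the factor $\varepsilon^{-2}$ is necessary (Theorem 3). For a fixed relative error, the worst-case duration is $(\log\log S)^{\Theta(1)}$ (Theorem 4 and Corollary 1).

The update rule combines the Prod rule of Cesa-Bianchi, Mansour and Stoltz [14] with the mixing step of Herbster and Warmuth [15]. Their usual analysis depends on the range of the gains, which is too large here. Our main step is to compare each round with a *discounted* optimal placement, and to show that the discount is small on average.

### C. Organization

Section II describes the model and defines distributed protocols. Section III presents the protocol and its analysis. Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

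### A. User Mobility Model

The users form the set $\mathcal D=\{1,\dots,N_u\}$. Users $i$ and $j$ meet at the points of a Poisson process of rate $\lambda_{i,j}=\lambda_{j,i}$, independently for different pairs. One contact can carry $B_{i,j}\in\mathbb N$ segments from $j$ to $i$.

A *window* is a time interval whose length is the delivery deadline $T^d$. If $M_{i,j}$ is the number of contacts of the pair in a window, we write
$$b_{i,j}=B_{i,j}M_{i,j}\quad(i\ne j),\qquad b_{i,i}=\infty .$$
A *network* consists of the users, the rates $\lambda_{i,j}$ and the capacities $B_{i,j}$.

### B. Caching Strategy and File Delivery Model

The library is $\mathcal F=\{1,\dots,N_{file}\}$. File $f$ is requested with probability $p_f>0$ and is recovered from any $K_f$ of its coded segments. All cached segments are distinct. Let $K_{\min}$ and $K_{\max}$ be the extreme file sizes, and let $S=\sum_fK_f$.

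User $j$ stores $x_{j,f}$ segments of file $f$. For a real $\kappa>0$ and $v\in\mathbb R_+^{N_u}$, define
$$\phi_\kappa(v)=\frac1{N_u}\sum_{i}\mathbb E\min\Big(1,\ \frac1\kappa\sum_j\min(b_{i,j},v_j)\Big).$$
This function is concave and nondecreasing, takes values in $[0,1]$, and vanishes at $0$. It is unchanged if the entries of $v$ are truncated at $\kappa$. With $x_f=(x_{j,f})_{j}$, the data offloading ratio of [1] is
$$E(x)=\sum_fp_f\,\phi_{K_f}(x_f).$$

### C. Problem Formulation

A *placement* is an integer matrix with $0\le x_{j,f}\le K_f$ and $\sum_fx_{j,f}\le C$, where the cache size $C$ is a positive integer. Let $E^*$ be the maximum of $E$ over all placements. Let $E^\circ\ge E^*$ be its maximum over all nonnegative real matrices with row sums at most $C$.

**Definition 1.** A *$W$-window protocol*, for a given library and cache size, runs during $W$ consecutive windows common to all users.

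1. Initially, a user knows $(p_f,K_f)_f$, $C$ and its own identifier, and has private random bits. Identifiers are arbitrary distinct integers.
2. When $i$ and $j$ meet, they learn each other's identifiers and $B_{i,j},B_{j,i}$, and exchange messages. A message may depend on the receiver and on what the sender knew at the start of the current window. There is no other communication.
3. At the end, each user $j$ outputs its own row of a placement $X$.

The protocol *achieves* the value $\mathbb E[E(X)]$ on a network.

We ask how large $W$ must be for this value to be close to $E^*$ on every network.

## III. Distributed Mobility-Aware Caching Algorithm

The numbers $\rho_K=1-K^Ke^{-K}/K!$ increase with $K$, and $\rho_K\ge1-(2\pi K)^{-1/2}$ by Stirling's formula.

**Theorem 1.** *Let $0<\varepsilon\le1/2$, $0<\tau\le1$ and $Q=1+\ln\frac{K_{\max}}{\tau K_{\min}}$. For every library and cache size, there is a protocol with*
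$$W=O\big(\varepsilon^{-2}\ln^2(Q/\varepsilon)\big)$$
*such that, on every network,*
$$\mathbb E[E(X)]\ \ge\ \rho_{K_{\min}}\big(E^\circ-\varepsilon\max(E^\circ,\tau)\big).$$
*Each message consists of $O(Q^2/\varepsilon^3)$ real numbers. The implied constants are absolute.*

**Corollary 1.**

1. *If all files have size $K$, then $\rho_KE^*-\varepsilon$ is achieved in $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ windows.*
2. *For any library with $S\ge3$, the value $(1-\varepsilon)\rho_{K_{\min}}E^*$ is achieved in $O(\varepsilon^{-2}\ln^2(\varepsilon^{-1}\ln S))$ windows.*

*Proof.* For the first part, take $\tau=1$. For the second, take $\tau=1/S$. Storing one segment of the same file at every user shows that $E^*\ge\max_fp_f/K_f\ge\tau$, and $Q\le1+2\ln S$. ∎

In the rest of this section, $\xi=\varepsilon/20$.

### A. Problem Reformulation

We first replace the files by a small number of classes. The construction uses only the library, so all users obtain the same classes.

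For $g=0,1,\dots$, the files with $K_{\min}(1+\xi)^g\le K_f<K_{\min}(1+\xi)^{g+1}$ form a *group* of nominal size $K_{\min}(1+\xi)^g$. Let $N_g$ be the number of nonempty groups. Each group is listed in order of decreasing popularity and divided as follows.

1. Each of the first $r=\lceil\xi^{-2}\rceil$ files is a class by itself. If files remain, let $P$ be the total popularity of these $r$ files, and put $\mu=\xi\max(P,\tau/N_g)$.
2. The remaining files are cut into consecutive blocks $A_1,A_2,\dots$, each of which is a class. Block $A_l$ is closed as soon as its total popularity reaches $\mu(1+\xi)^{l-1}$, or when the list ends.

Let $L$ be the total number of classes. Class $k$ has $n_k$ files, total popularity $P_k$ and nominal size $\kappa_k$.

User $j$ will give a fraction $y_{j,k}$ of its cache to class $k$ and divide it equally among the files of that class. For $y\in\mathbb R_+^{N_u\times L}$, put
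$$u_{j,k}=\frac{Cy_{j,k}}{n_k},\qquad R_{i,k}=\sum_j\min(b_{i,j},u_{j,k}),\qquad U(y)=\sum_{i,k}P_k\,\mathbb E\min\Big(1,\frac{R_{i,k}}{\kappa_k}\Big).\tag{1}$$
The function $U$ is concave. We call $y$ *feasible* if its row sums are at most $1$, and write $U^*$ for the maximum of $U$ over feasible $y$. Let $x(y)$ be the real matrix with $x_{j,f}=u_{j,k}$ for $f$ in class $k$.

**Lemma 1.** *We have $L=O(Q^2/\xi^3)$. Moreover,*
$$E(x(y))\ge\frac{U(y)}{(1+\xi)N_u}\quad\text{for all }y,\qquad \frac{U^*}{N_u}\ge(1-4\xi)E^\circ-2\xi\tau .$$

*Proof.* See Appendix A. The argument adapts the grouping and shifting technique of bin packing [16]. ∎

Two more quantities are known to all users:
$$\omega_k=\frac{CP_k}{n_k\kappa_k},\qquad V=\max\Big\{\sum_k\min(P_k,\omega_kv_k):\ v\ge0,\ \sum_kv_k\le1\Big\}.$$
Here $V>0$ is the best value that a user can obtain from its own cache alone. In particular,
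$$N_uV\le U^*.\tag{2}$$

### B. Estimating the Marginal Gains at Contacts

User $i$ learns whether more data from $j$ would have been useful only at the end of a window, when $j$ has already left. We therefore use two windows. A *poll at $y$* works as follows, where user $j$ knows only its own row of $y$.

- In the first window, every user $j$ sends $(u_{j,k})_k$ to the users it meets. At the end of the window, user $i$ computes $(R_{i,k})_k$ by (1).
- In the second window, every user $i$ sends $(R_{i,k})_k$ to the users it meets.

Let $b$ and $b'$ be the contact variables of the two windows. User $j$ then counts the *votes*
$$Z_{j,k}=\sum_{i\in\mathcal D}\mathbb 1\big[b'_{i,j}>u_{j,k}\big]\cdot\mathbb 1\big[R_{i,k}-\min(b_{i,j},u_{j,k})+u_{j,k}<\kappa_k\big]\tag{3}$$
and sets $G_{j,k}=\omega_kZ_{j,k}$. A nonzero term with $i\ne j$ requires a contact in the second window, so $j$ has all the data it needs. No file content is moved during a poll. Let $g_{j,k}(y)=\mathbb E\,G_{j,k}$.

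**Lemma 2.** *For all $y,y'\ge0$, the following hold.*

1. *$U(y')\le U(y)+\langle g(y),y'-y\rangle$. In particular, $\langle g(y),y\rangle\le U(y)$.*
2. *If $y'\ge y$ entrywise, then $g(y')\le g(y)$ entrywise.*
3. *$\operatorname{Var}Z_{j,k}\le2\,\mathbb EZ_{j,k}$.*
4. *There are numbers $\sigma_{j,k}\ge0$ with sum $U(y)$ such that $U(\theta\circ y)\ge\sum_{j,k}\theta_{j,k}\sigma_{j,k}$ for all $\theta\in[0,1]^{N_u\times L}$. Here $\circ$ is the entrywise product.*

*Proof.* See Appendix B. ∎

### C. Caching Placement Algorithm

Set
$$\Lambda=2\ln\frac L{\xi^2},\qquad\eta=\frac\xi\Lambda,\qquad\alpha=\xi\eta,\qquad\delta=\frac\alpha L,\qquad m=\Big\lceil\frac{\Lambda^2}{\xi^2}\Big\rceil .$$
Since $\xi\le1/40$ and $\ln\Lambda\le\Lambda/2$, these parameters satisfy
$$\Lambda\ge11,\qquad\ln(1/\delta)\le\Lambda,\qquad\alpha m\ge\Lambda,\qquad\eta m\ge1.\tag{4}$$

Each user keeps its cache fractions and one additional number $s_j$, which sets the scale of its gains.

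**Algorithm 1** (executed by each user $j$)

1. Take part in a poll at $y^0$, where $y^0_{j,k}=\delta$, and obtain $G^0_{j,k}$. Set
$$s^1_j=V+\delta\sum_kG^0_{j,k},\qquad y^1_{j,k}=1/L .$$
2. For $t=1,\dots,m$, take part in a poll at $y^t$, obtain $G^t_{j,k}$, and set
$$a_j^t=\sum_ky^t_{j,k}G^t_{j,k},\qquad y^{t+1}_{j,k}=(1-\alpha)\,y^t_{j,k}\,\frac{s^t_j+\eta G^t_{j,k}}{s^t_j+\eta a^t_j}+\delta,\qquad s_j^{t+1}=s_j^t+\frac{a^t_j}m .$$
3. Let $\bar y=\frac1m\sum_{t=1}^my^t$, and let $\bar x_{j,f}=\min(K_f,x(\bar y)_{j,f})$.
4. Draw $\zeta_j$ uniformly from $[0,1)$ and output
$$X_{j,f}=\Big\lfloor\zeta_j+\sum_{f'\le f}\bar x_{j,f'}\Big\rfloor-\Big\lfloor\zeta_j+\sum_{f'<f}\bar x_{j,f'}\Big\rfloor .$$

For $t\ge1$, every row of $y^t$ sums to $1$ and has entries at least $\delta$. The scale $s_j^t$ is nondecreasing in $t$ and at least $V$. Step 4 is systematic sampling [17], which was used for caching in [18].

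### D. Convergence Analysis

We first show that the scales are small in total, and that no individual scale grows too much.

**Lemma 3.** *We have $\sum_j\mathbb E\,s_j^{m+1}\le3U^*$. Moreover, $\mathbb E\ln(s_j^{m+1}/s_j^1)\le2\Lambda$ for every $j$.*

*Proof.* See Appendix C. ∎

Define the normalized gains $z^t_{j,k}=\eta G^t_{j,k}/s^t_j$. Sums over $t$ run from $1$ to $m$.

**Lemma 4.** *For all $j,k$ and every realization of the contacts,*
$$\sum_t\frac{s^t_j}\eta\ln(1+z^t_{j,k})\le\sum_ta^t_j+3\xi m\,s_j^{m+1},\tag{5}$$
$$\sum_t\ln(1+z^t_{j,k})\le3\xi\eta m+\eta m\ln\frac{s_j^{m+1}}{s_j^1}.\tag{6}$$

*Proof.* Drop the indices $j,k$, and let $\ell_t=-\ln y^t$. By (4), $0\le\ell_t\le\Lambda$. The update rule and $-\ln(1-\alpha)\le2\alpha$ give
$$\ln(1+z^t)\le\ell_t-\ell_{t+1}+2\alpha+\ln(1+\eta a^t/s^t).\tag{7}$$
Since $s^t$ is nondecreasing, summation by parts gives $\sum_ts^t(\ell_t-\ell_{t+1})\le\Lambda s^{m+1}$. Multiply (7) by $s^t/\eta$ and sum. Using $\ln(1+w)\le w$ and $\Lambda+2\alpha m\le3\xi\eta m$, we obtain (5).

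Since $\eta m\ge1$, Bernoulli's inequality gives $1+\eta a^t/s^t\le(s^{t+1}/s^t)^{\eta m}$. Summing (7) without weights now yields (6). ∎

Inequality (5) controls the gains only through their logarithms, so it says little about rounds in which a gain is very large. In those rounds we discount the corresponding entry of the optimal solution. Inequality (6) shows that each entry is discounted little on average, and Lemma 2(4) converts this into a small loss of value.

**Lemma 5.** $\mathbb E\,U(\bar y)\ge(1-13\xi)U^*$.

*Proof.* Let $y^*$ be a feasible maximizer of $U$. By truncating $u_{j,k}$ at $\kappa_k$, we may assume that $\omega_ky^*_{j,k}\le P_k$. Then $\sum_k\omega_ky^*_{j,k}\le V$ by the definition of $V$. With $c_k=1+2\eta\omega_k/V$, it follows that
$$\sum_kc_ky^*_{j,k}\le1+2\eta\qquad\text{for every }j.\tag{8}$$

Let $\mathbb E_t$ denote expectation given all windows before poll $t$. These windows determine $y^t$ and $s^t$, and the contacts in poll $t$ are independent of them. Fix $j,k,t$, and write $z=z^t_{j,k}$ and $\bar z=\mathbb E_tz=\eta g_{j,k}(y^t)/s^t_j$. Lemma 2(3) and $s^t_j\ge V$ give
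$$\mathbb E_tz^2\le\bar z^2+(c_k-1)\bar z .$$
If $\bar z>0$, the Cauchy–Schwarz inequality gives
$$\mathbb E_t\ln(1+z)\ge\mathbb E_t\frac z{1+z}\ge\frac{\bar z^2}{\bar z+\mathbb E_tz^2}\ge\frac{\bar z}{c_k+\bar z}.$$
The resulting bound also holds if $\bar z=0$. Define the discount $\theta^t_{j,k}=c_k/(c_k+\bar z)\in(0,1]$. Then
$$1-\theta^t_{j,k}\le\mathbb E_t\ln(1+z),\qquad\theta^t_{j,k}\,g_{j,k}(y^t)\le c_k\frac{s^t_j}\eta\,\mathbb E_t\ln(1+z).$$

Sum these inequalities over $t$ and take expectations. By (6) and Lemma 3, the first gives
$$\sum_t\mathbb E(1-\theta^t_{j,k})\le3\xi\eta m+2\eta\Lambda m\le3\xi m.\tag{9}$$
Put $\bar a_j=\sum_t\mathbb E\,a^t_j$. By (5), the second gives
$$\sum_t\mathbb E\big[\theta^t_{j,k}\,g_{j,k}(y^t)\big]\le c_k\big(\bar a_j+3\xi m\,\mathbb E s_j^{m+1}\big).\tag{10}$$
By Lemma 2(1),
$$\sum_j\bar a_j=\sum_t\mathbb E\langle g(y^t),y^t\rangle\le mU^* .$$

Let $\sigma$ be given by Lemma 2(4) for $y^*$. Parts 4 and 1 of Lemma 2 show that, in every round,
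$$\sum_{j,k}\theta^t_{j,k}\sigma_{j,k}\le U(\theta^t\circ y^*)\le U(y^t)+\langle g(y^t),\theta^t\circ y^*-y^t\rangle .$$
Sum over $t$ and take expectations. Applying (9) on the left, and (10), (8) and Lemma 3 on the right, we get
$$\begin{aligned}(1-3\xi)mU^*&\le\sum_t\mathbb E\,U(y^t)+\sum_j\Big[(1+2\eta)\big(\bar a_j+3\xi m\,\mathbb E s_j^{m+1}\big)-\bar a_j\Big]\\&\le\sum_t\mathbb E\,U(y^t)+\big(2\eta+9\xi(1+2\eta)\big)mU^*.\end{aligned}$$
The last coefficient is at most $10\xi$, because $\eta\le\xi/11$. The lemma follows from the concavity of $U$. ∎

### E. Rounding and Complexity Analysis

We use the following case of [5, Theorem 2.1].

**Proposition 1.** *If $Y$ is a sum of independent Bernoulli variables and $K$ is a positive integer, then $\mathbb E\min(K,Y)\ge\rho_K\min(K,\mathbb EY)$.*

*Proof of Theorem 1.* By Lemmas 1 and 5,
$$\mathbb E[E(\bar x)]\ge(1-14\xi)\frac{U^*}{N_u}\ge(1-18\xi)E^\circ-2\xi\tau\ge E^\circ-\varepsilon\max(E^\circ,\tau).$$

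Now condition on $\bar x$. The variable $X_{j,f}$ equals $\lfloor\bar x_{j,f}\rfloor$ or $\lceil\bar x_{j,f}\rceil$ and has mean $\bar x_{j,f}$. Also, $\sum_fX_{j,f}\le\lfloor\zeta_j+C\rfloor=C$. Hence $X$ is a placement.

Fix $i$, $f$ and the values $b_{i,j}$ in the definition of $E$. The variables $\min(b_{i,j},X_{j,f})$ are independent over $j$, and each is a nonnegative integer plus a Bernoulli variable. Since $b_{i,j}$ is an integer or infinite, their means are $\min(b_{i,j},\bar x_{j,f})$. Proposition 1 applies to their sum. Averaging over $b$, $i$ and $f$ gives
$$\mathbb E[E(X)\mid\bar x]\ge\rho_{K_{\min}}E(\bar x).$$

Finally, the algorithm uses $2(m+1)$ windows and messages of $L$ numbers. By Lemma 1, $L=O(Q^2/\varepsilon^3)$ and $\Lambda=O(\ln(Q/\varepsilon))$. ∎

During the polls, a user performs $O(L)$ operations per contact and $O(L)$ further operations per window. The library is processed only at the beginning and at the end.

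The proof does not use the Poisson law itself. Theorem 1 holds whenever the nonnegative integer pairs $(b_{i,j},b_{j,i})$ are observed by both users, are independent over pairs and windows, and have the same law in every window.

## IV. Lower Bounds for Distributed Mobility-Aware Caching

The following bounds apply to all protocols of Definition 1, with unlimited computation and message length. The first shows that the ratio in Theorem 1 is the best possible.

**Theorem 2.** *For every $K\ge1$ and $\varepsilon>0$, there is a library of equally popular files of size $K$ with the following property. For $C=1$ and every $W$, every $W$-window protocol achieves at most $(\rho_K+\varepsilon)E^*$ on some network.*

*Proof.* See Appendix D. ∎

The second bound is the cost of not knowing the rates.

**Theorem 3.** *Let $K\ge1$ and $0<\varepsilon\le1/64$. Consider two files of size $K$ with popularities $3/4$ and $1/4$, and let $C=K$. A protocol that achieves at least $E^*-\varepsilon$ on every two-user network has $W=\Omega(\varepsilon^{-2})$, uniformly in $K$.*

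*Proof.* Let $B_{1,2}=B_{2,1}=K$, and let $q$ be the probability of at least one contact in a window. We may assume that both caches are filled. With $w=(x_{1,1}+x_{2,1})/K\in[0,2]$, we have
$$E(x)=(1-q)\frac{1+w}4+q\,\frac{3\min(1,w)+\min(1,2-w)}4 .$$
This function increases on $[0,1]$ and has slope $(1-2q)/4$ on $[1,2]$.

If $q=\frac12-16\varepsilon$, the optimum is at $w=2$, and any $w\le3/2$ loses at least $4\varepsilon$. If $q=\frac12+16\varepsilon$, the optimum is at $w=1$, and any $w>3/2$ loses at least $4\varepsilon$. The event $\{w>3/2\}$ therefore distinguishes the two networks, with error probability at most $1/4$ in each case.

The two values of $\lambda_{1,2}T^d$ lie in $[\ln\frac43,\ln4]$ and differ by $O(\varepsilon)$. The relative entropy between the two contact processes over $W$ windows is thus $O(W\varepsilon^2)$. By Pinsker's inequality, it must be at least $1/2$. ∎

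For $K\ge\varepsilon^{-2}$, Corollary 1(1) achieves $E^*-2\varepsilon$. Theorem 3 shows that its duration is optimal up to the factor $\ln^2(1/\varepsilon)$.

The last bound shows that the additive error in Corollary 1(1) cannot be replaced by a relative error.

**Theorem 4.** *Fix $c>0$ and $K\ge1$, and let $C=K$. There are arbitrarily large libraries of files of size $K$ for which every protocol that achieves at least $cE^*$ on all networks has*
$$W=\Omega\Big(\frac{\log\log S}{\log\log\log S}\Big).$$

*Proof.* See Appendix E. ∎

## V. Conclusions

With independent pairwise contacts and a known common popularity, mobility-aware caching needs neither a planner nor the matrix of contact rates. The users reach the ratio $\rho_{K_{\min}}$, up to any prescribed error, from their own encounters and within a time that is independent of the network. This ratio is optimal for protocols of network-independent duration.

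For a fixed relative error, a gap remains between the lower bound $\log\log S/\log\log\log S$ and the upper bound $(\log\log S)^2$. The constants in Algorithm 1 were chosen to simplify the proof and are large, and we have not evaluated the algorithm on traces. Unknown popularity and contacts that are correlated across pairs are not covered by our results.

## Appendix

### A. Proof of Lemma 1

Consider a group with more than $r$ files, and write $p(A)$ for the total popularity of a set $A$. Every file after the first $r$ has popularity at most $P/r\le\xi\mu$. Hence $p(A_l)\le\mu(1+\xi)^l$ for every block, while $p(A_l)\ge\mu(1+\xi)^{l-1}$ for every block but the last. Consequently,
$$p(A_1)\le2\mu,\qquad p(A_{l+1})\le(1+\xi)^2p(A_l).\tag{11}$$

We have $N_g=O(Q/\xi)$. Since $\mu\ge\xi\tau/N_g$, a group has at most
$$r+2+\frac{\ln(N_g/(\xi\tau))}{\ln(1+\xi)}=O(Q/\xi^2)$$
classes. This proves the bound on $L$.

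If file $f$ has nominal size $\kappa$, then $\phi_{K_f}\le\phi_\kappa\le(1+\xi)\phi_{K_f}$. Since $U(y)/N_u=\sum_kP_k\phi_{\kappa_k}((u_{j,k})_j)$, the first inequality of the lemma follows.

For the second, take a real matrix $x$ attaining $E^\circ$. Call $p_f\phi_\kappa(x_f)$ the *contribution* of file $f$, where $\kappa$ is its nominal size. Within each group, permute the columns $x_f$ so that $\phi_\kappa(x_f)$ is nonincreasing along the list. This preserves the row sums. By the rearrangement inequality, the total contribution is still at least $E^\circ$.

In one group, let $\phi^{(r)}\le1$ be the value of $\phi_\kappa$ at the $r$-th file. The single-file classes contribute at least $P\phi^{(r)}$. By (11), the block $A_1$ contributes at most $2\xi P\phi^{(r)}+2\xi\tau/N_g$. Summing over the groups, the files outside the first blocks contribute at least $(1-2\xi)E^\circ-2\xi\tau$.

Keep the columns of the single-file classes. Give every file of $A_l$ the column
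$$v_l=\frac1{|A_l|}\sum_{f\in A_{l+1}}x_f,$$
where $v_l=0$ for the last block. No row sum increases, so the new matrix is $x(y)$ for a feasible $y$.

Put $P'=(1+\xi)^2p(A_l)$. For $f\in A_{l+1}$ we have $p_f\le p(A_l)/|A_l|$, and hence $v_l\ge\sum_{f\in A_{l+1}}(p_f/P')x_f$. By (11), the weights $p_f/P'$ sum to at most $1$. Monotonicity, concavity and $\phi_\kappa(0)=0$ give
$$p(A_l)\,\phi_\kappa(v_l)\ge(1+\xi)^{-2}\sum_{f\in A_{l+1}}p_f\phi_\kappa(x_f).$$
Therefore
$$U(y)/N_u\ge(1+\xi)^{-2}\big((1-2\xi)E^\circ-2\xi\tau\big)\ge(1-4\xi)E^\circ-2\xi\tau.\qquad∎$$

### B. Proof of Lemma 2

The variable $R_{i,k}-\min(b_{i,j},u_{j,k})$ is independent of both $b_{i,j}$ and $b'_{i,j}$, and these two have the same law. We may thus replace $b'$ by $b$ when taking the expectation of a term of (3). This gives
$$g_{j,k}(y)=\omega_k\sum_i\Pr\big[b_{i,j}>u_{j,k},\ R_{i,k}<\kappa_k\big].\tag{12}$$

*Part 1.* Let $u'$ and $R'$ correspond to $y'$, with the same contacts $b$. We claim that
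$$\min(\kappa_k,R'_{i,k})\le\min(\kappa_k,R_{i,k})+\sum_j\mathbb 1[b_{i,j}>u_{j,k},\,R_{i,k}<\kappa_k]\,(u'_{j,k}-u_{j,k}).$$
This is clear if $R_{i,k}\ge\kappa_k$. Otherwise it follows from $\min(b,u')\le\min(b,u)+\mathbb 1[b>u](u'-u)$. Multiply by $P_k/\kappa_k$, sum over $i,k$, and take expectations. The special case is obtained with $y'=0$.

*Part 2.* The events in (12) shrink when $y$ increases.

*Part 3.* Let $I_i$ be the $i$-th term of (3). It is a function of the first-window counts $(M_{i,l})_{l\ne i}$ and, if $i\ne j$, of the second-window count of the pair $\{i,j\}$. For $i\ne l$, the terms $I_i$ and $I_l$ are therefore conditionally independent given $M_{i,l}$. With $J_{i,l}=\mathbb E[I_i\mid M_{i,l}]$, we get
$$\operatorname{Cov}(I_i,I_l)=\operatorname{Cov}(J_{i,l},J_{l,i})\le\tfrac12\big(\operatorname{Var}J_{i,l}+\operatorname{Var}J_{l,i}\big).$$
For fixed $i$, the variables $J_{i,l}-\mathbb EI_i$ are the projections of $I_i-\mathbb EI_i$ onto mutually orthogonal subspaces, because the $M_{i,l}$ are independent. Bessel's inequality gives $\sum_{l\ne i}\operatorname{Var}J_{i,l}\le\operatorname{Var}I_i$. Hence
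$$\operatorname{Var}Z_{j,k}\le2\sum_i\operatorname{Var}I_i\le2\,\mathbb EZ_{j,k}.$$

*Part 4.* Take
$$\sigma_{j,k}=P_k\sum_i\mathbb E\frac{\min(b_{i,j},u_{j,k})}{\max(\kappa_k,R_{i,k})}.$$
These numbers sum to $U(y)$. Under $\theta\circ y$, user $i$ collects at least $R^\theta=\sum_j\theta_{j,k}\min(b_{i,j},u_{j,k})$ for each file of class $k$. Since $R^\theta\le R_{i,k}$, we have $\min(1,R^\theta/\kappa_k)\ge R^\theta/\max(\kappa_k,R_{i,k})$. Multiplying by $P_k$, summing and taking expectations proves the claim. ∎

### C. Proof of Lemma 3

All of $y^0,\dots,y^m$ are feasible. By (2) and Lemma 2(1),
$$\sum_j\mathbb Es_j^{m+1}=N_uV+\langle g(y^0),y^0\rangle+\frac1m\sum_t\mathbb E\langle g(y^t),y^t\rangle\le3U^*.$$

Now fix $j$, and choose $k$ attaining $\Gamma=\max_kg_{j,k}(y^0)$. Since $y^t\ge y^0$, Lemma 2(2) shows that the conditional mean of $a^t_j$, given the windows before poll $t$, is at most $\Gamma$. Hence
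$$\mathbb E[s_j^{m+1}/s_j^1]\le1+\Gamma\,\mathbb E[1/s_j^1].$$
There is nothing more to prove if $\Gamma=0$.

Suppose that $\Gamma>0$. At $y^0$, every user has $R_{i,k}\ge C\delta/n_k$ from its own cache. Thus (12) forces $C\delta/n_k<\kappa_k$, that is, $\delta\omega_k<P_k$. It follows that $V\ge\delta\omega_k$, and so
$$s_j^1\ge\delta\omega_k(1+Z),$$
where $Z$ is the vote count $Z_{j,k}$ in the initial poll. Its mean is $\nu=\Gamma/\omega_k$.

By Lemma 2(3) and Chebyshev's inequality, $\Pr[Z<\nu/2]\le8/\nu$. Therefore $\mathbb E[1/(1+Z)]\le10/\nu$, and $\Gamma\,\mathbb E[1/s_j^1]\le10/\delta$. Jensen's inequality and (4) give
$$\mathbb E\ln(s_j^{m+1}/s_j^1)\le\ln(11/\delta)\le2\Lambda.\qquad∎$$

### D. Proof of Theorem 2

We use the standard method of comparing two random networks that are locally indistinguishable. Fix a small $\gamma>0$, write $N=N_{file}$, and put $d=NK$.

Both networks have $H$ *helpers* and $\beta H$ *requesters*, where $\beta$ is an integer and $d$ divides $H$. All of them are ordinary users, and the identifiers are a uniformly random permutation. Each requester independently selects $d$ helpers.

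- In the *uniform* network, the $d$ selections are independent and uniform.
- In the *planted* network, the helpers are split into $d$ equal parts, and one uniform helper is selected from each part.

A selected pair has contact probability $1-\gamma$ per window, and all other rates are zero. All capacities $B_{i,j}$ equal $1$.

*The planted network has a good placement.* Assign $K$ parts to each file, and let each helper store one segment of the file of its part. Every requester then has offloading ratio at least $1-\gamma$. Thus $E^*\ge(1-\gamma)\beta/(\beta+1)$.

*The uniform network has no such placement.* Fix one of the $(N+1)^H$ possible contents of the helpers, and let $\pi_f$ be the fraction of helpers holding file $f$. Define the *coverage* of a requester as $d^{-1}\sum_f\min(K,Y_f)$, where $Y_f\sim\mathrm{Bin}(d,\pi_f)$ counts its selections that hold $f$. The coverages are independent and lie in $[0,1]$.

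The function $\pi\mapsto\mathbb E\min(K,\mathrm{Bin}(d,\pi))$ has derivative $d\Pr[\mathrm{Bin}(d-1,\pi)<K]$, so it is nondecreasing and concave. The mean coverage is therefore at most
$$\rho'=K^{-1}\,\mathbb E\min\big(K,\mathrm{Bin}(NK,1/N)\big).$$
As $N\to\infty$, this tends to $K^{-1}\mathbb E\min(K,\mathrm{Poisson}(K))=\rho_K$.

By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected maximum of the average coverage over all contents is at most $\rho'+\sqrt{\ln(N+1)/(2\beta)}$. The offloading ratio of a requester exceeds its coverage by at most $1/d$, which accounts for its own cache. The helpers form less than a fraction $1/\beta$ of the users. Hence
$$\mathbb E[E^*]\le\rho'+\sqrt{\frac{\ln(N+1)}{2\beta}}+\frac1d+\frac1\beta .$$
Choose $N$, and then $\beta\ge1/\gamma$, so that the right side is at most $\rho_K+\gamma$.

*A protocol cannot distinguish the networks.* Fix $W$, and consider the graph of pairs with positive rate. Information travels at most one edge per window. The expected final offloading ratio of a user is therefore a function, with values in $[0,1]$, of its ball of radius $W+2$ and the identifiers in it.

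Explore this ball from a uniformly random user, and let $H\to\infty$. In either network, an exposed helper is selected by each unexposed requester with probability $(1+o(1))d/H$. The remaining selections of an exposed requester are new and distinct with probability $1-o(1)$. Both balls thus converge in law to that of the same branching process, in which a requester has $d$ neighbors and a helper has a $\mathrm{Poisson}(\beta d)$ number of children.

There are countably many finite rooted graphs, so the convergence holds in total variation. Given the ball, the identifiers have the same law in both networks. The average values achieved in the two networks consequently differ by $o(1)$.

For large $H$, there is then a planted network on which the protocol achieves at most $\rho_K+2\gamma$, whereas $E^*\ge1-2\gamma$. Taking $\gamma$ small enough proves the theorem. ∎

### E. Proof of Theorem 4

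In the LOCAL model, the vertices of a graph have distinct identifiers and exchange arbitrary messages with their neighbors in synchronous rounds. We use the following result of [11], which is also proved in [12].

**Proposition 2.** *For every $c_0>0$ there is $c_1>0$ such that the following holds for infinitely many $\Delta$. A randomized LOCAL algorithm that finds a matching of expected size at least $c_0$ times the maximum, in every graph of maximum degree at most $\Delta$, needs at least $c_1\log\Delta/\log\log\Delta$ rounds.*

We turn a caching protocol into a matching algorithm. Although all users have the same popularity distribution, users with very different numbers of contacts benefit from different parts of the library.

*The library.* Put $J=2\Delta^2$ and $R=\Delta^3$. For $l=1,\dots,J$, *band* $l$ consists of $R^{2l}$ files of size $K$, each of weight $R^{-l}$. Popularities are proportional to the weights. Band $l$ has total weight $R^l$, the library has total weight at most $2R^J$, and $\log\log S=\Theta(\log\Delta)$.

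The *value* of a placement is the expected weight collected, summed over all users. On a given network it is a fixed multiple of the offloading ratio.

*A colored bipartite graph.* Let $\mathcal G$ have maximum degree at most $\Delta$ and matching number $\nu$. Every vertex independently picks a uniform side, left or right, and a uniform color in $\{1,\dots,J\}$. Delete each right vertex that shares its color with another vertex within distance two. Keep only the edges between left vertices and remaining right vertices, and remove isolated vertices.

Let the resulting graph $\mathcal G'$ have matching number $\nu'$. A right vertex is deleted for its color with probability at most $\Delta^2/J=1/2$. Each edge therefore survives with probability at least $1/4$, and $\mathbb E\nu'\ge\nu/4$. The neighbors of a left vertex have distinct colors. By König's theorem, $\mathcal G'$ has at most $\Delta\nu'$ edges, and hence at most $\Delta\nu'$ vertices on each side.

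*The network.* Put $H=R^{2J}$ and $M=R^{4J}$. Replace each left vertex $v$ by $H$ numbered users, called its helpers. Replace each right vertex $w$ of color $l$ by $M/R^l$ users, divided equally into $H/R^{2l}$ teams.

For every edge $vw$, split the helpers of $v$ into consecutive batches of size $R^{2l}$. Each user in the $a$-th team of $w$ has contact rate $1/T^d$ with each helper in the $a$-th batch. All other rates are zero, and all capacities equal $K$. Write $q=1-1/e$ for the contact probability of these pairs.

*A lower bound on the optimum.* Take a maximum matching of $\mathcal G'$. If $v$ is matched to a vertex $w$ of color $l$, let each batch of $v$ store band $l$, with one file per helper. The users of $w$ obtain total value at least $qM$. The optimal value is thus at least $qM\nu'$.

*An upper bound for any placement.* For an edge $vw$, let $\pi_{v,w}$ be the fraction of the total cache space of the helpers of $v$ that holds the band of $w$. The colors at $v$ are distinct, so $\sum_w\pi_{v,w}\le1$. For $w$ of color $l$, the average value of its users has three parts.

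- Band $l$ gives at most $R^l\min(1,\sum_v\pi_{v,w})+R^{-l}$. This follows by averaging over the teams and using the concavity of the minimum. The last term accounts for the user's own cache.
- The bands below $l$ give at most their total weight, which is at most $2R^{l-1}$.
- The bands above $l$ give at most $(\Delta R^{2l}+1)R^{-l-1}\le2\Delta R^{l-1}$, because a user can reach at most $\Delta R^{2l}+1$ caches.

The users of $w$ therefore have total value at most $M\big(\min(1,\sum_v\pi_{v,w})+5\Delta/R\big)$. The helpers of one left vertex have total value at most $2HR^J\le2M/R$. Summing over all vertices, the value of the placement is at most
$$M\Big(\Psi+\frac{7\nu'}\Delta\Big),\qquad\Psi=\sum_w\min\Big(1,\sum_v\pi_{v,w}\Big).$$
A protocol that achieves at least $cE^*$ thus gives, for large $\Delta$,
$$\mathbb E[\Psi\mid\mathcal G']\ge(cq-7/\Delta)\nu'\ge c\nu'/2 .$$

*The matching algorithm.* The vertices of $\mathcal G$ construct $\mathcal G'$ in $O(1)$ rounds. Each vertex simulates its own users, whose identifiers encode the identifier of the vertex and a local index. One endpoint of each edge samples the contacts across that edge and sends them to the other. Each window is then simulated in one round.

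At the end, every left vertex $v$ knows the numbers $\pi_{v,w}$. It proposes to at most one neighbor, choosing $w$ with probability $\pi_{v,w}$. Each right vertex that receives a proposal accepts one. Given the placement, $w$ is matched with probability at least
$$1-e^{-\sum_v\pi_{v,w}}\ge q\min\Big(1,\sum_v\pi_{v,w}\Big).$$
We obtain a matching of expected size at least $qc\nu/8$ in $W+O(1)$ rounds. Proposition 2 and $\log\log S=\Theta(\log\Delta)$ complete the proof. ∎
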